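\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\reals}{\mathbb{R}}
\renewcommand{\O}{\mathcal{O}}

\title{Power Diagrams and Roberts' Theorem\\ for Agents with Different Type Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A truthful mechanism with finitely many outcomes cuts the type space of a single agent into a power diagram. We ask how it cuts the joint type space of several agents, each of whom has a linear valuation with its own dimension and its own allocation vectors. Roberts' theorem answers this question when types have one coordinate per outcome.

Let types range over entire vector spaces. If no agent has two parallel differences of allocation vectors, we show that the truthful rules with at least three outcomes are, up to ties, exactly the power diagrams that have a suitable representation for each agent separately. These rules need not be affine maximizers. For two or more agents, with no redundant agents or outcomes, we also determine exactly which allocation vectors make Roberts' conclusion true. Almost all do once every type has two coordinates, which covers multi-item auctions with a generic finite set of lotteries. On open convex type spaces, both descriptions of the rules hold locally, wherever three outcomes meet. Finally, power diagram detection in the plane is strongly polynomial if and only if linear programming is.
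\end{abstract}

\section{Introduction and Background}

Power diagrams are the partitions that arise from maximizing over finitely many affine functions~\cite{aur}. They therefore describe how one agent chooses from a finite menu, be it a menu of reports under a scoring rule~\cite{ls} or a menu of priced allocations~\cite{fk,sy}. Borgwardt and Frongillo~\cite{bf} call the partition underlying an allocation rule its \emph{skeleton}. They test a proposed skeleton with a linear program whose solutions are its representations as a power diagram. This test concerns a single agent. With several agents, truthfulness makes each slice of the skeleton a power diagram, and it is a basic problem of mechanism design to find out how the slices fit together~\cite{lmn,ms,roberts}.

Let $\O$ be a finite set of at least three outcomes. Agent $j\in\{1,\dots,n\}$ has a type $t_j$ in an open convex set $T_j\subseteq V_j=\reals^{d_j}$ and values outcome $o$ at $a_j(o)^Tt_j$. The \emph{allocation vectors} $a_j(o)\in V_j$ are public and may differ from agent to agent. We write $T=\prod_jT_j$ and $V=\prod_jV_j$, so a vector in $V$ has one \emph{block} per agent. A rule $f:T\to\O$ is \emph{truthful} if there are payments under which honest reporting maximizes each agent's value minus payment, whatever the others report. We impose no regularity on $f$.

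\begin{definition}[Power Diagram]
A decomposition $P_1,\dots,P_k$ of an open convex set $D\subseteq V$ into full-dimensional cells is a \emph{power diagram} if there are sites $s_l\in V$ and numbers $\gamma_l$ such that $P_l$ is the set of $t\in D$ at which $s_l^Tt-\gamma_l$ is largest. Any such choice is a \emph{representation}. A common facet of two cells is a \emph{wall}.
\end{definition}

One diagram can have many representations that are not rescalings of each other. Our central notion lets each agent use a different one.

\begin{definition}[Diagram Rule]\label{def:rule}
A rule $f$ is a \emph{diagram rule} on $D$ if there is a power diagram $P_1,\dots,P_k$ of $D$ such that $f$ has a constant value $o_l$ on the interior of $P_l$, cells with a common wall have different values, and for each agent $j$ there is a representation in which
\begin{itemize}
\item block $j$ of $s_l$ equals $a_j(o_l)$ for all $l$, or
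\item block $j$ of $s_l$ is zero for all $l$, in which case $j$ is \emph{ignored}.
\end{itemize}
It is an \emph{affine maximizer} on $D$ if there are $\lambda_j\ge0$ and $\gamma_o\in\reals\cup\{\infty\}$ such that, outside finitely many hyperplanes, $f(t)$ is the unique maximizer of $\sum_j\lambda_ja_j(o)^Tt_j-\gamma_o$.
\end{definition}

Both notions disregard ties. Informally, an affine maximizer is a diagram rule in which all agents share one representation, up to scale. For a diagram rule of another kind, let two bidders receive two items with the following probabilities:
\begin{equation}\label{eq:example}
\begin{array}{c|cccc}
o&1&2&3&4\\\hline
7a_1(o)&(0,0)&(3,0)&(2,2)&(0,1)\\
7a_2(o)&(0,0)&(4,0)&(2,4)&(0,3)
\end{array}
\end{equation}
Corresponding sides of these two convex quadrilaterals have the same direction. So the same outcome maximizes $a_1(o)^T(t_1+t_2)$ and $a_2(o)^T(t_1+t_2)$, and selecting it is truthful. This is not an affine maximizer, because the ratios $\frac43,2,1,3$ of the side lengths are not all equal.

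In Section~\ref{sec:main}, we prove that there are no truthful rules with three or more values besides the diagram rules, provided that $T=V$ and no agent has two parallel differences of allocation vectors (Theorem~\ref{thm:global}). We further show for $T=V$, without the second proviso, that collinear allocation vectors and pairs of polygons like~\eqref{eq:example} are the only obstacles to all such rules being affine maximizers (Theorem~\ref{thm:roberts}). Both results follow from a local one that holds on arbitrary open convex type spaces (Theorem~\ref{thm:local}). Section~\ref{sec:applications} gives applications and shows that detecting power diagrams is as hard as linear programming. Section~\ref{sec:conclusion} lists what remains open.

\section{Truthful Rules as Power Diagrams}\label{sec:main}

We address the following problem, first near one profile and then on all of $V$.

\begin{problem}[Truthful Rules]
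Given the allocation vectors and the type spaces, describe up to ties the truthful rules that take at least three values. \emph{Decide:} Are they all affine maximizers?
\end{problem}

Roberts~\cite{roberts} proved that the answer is yes for unrestricted valuations, where the $a_j(o)$ are the unit vectors of $T_j=\reals^{\O}$. With only two values it is no; see~\cite{mm}. His theorem has been extended to neutral rules on boxes~\cite{ms} and to rich spaces of valuation functions~\cite{cmt}, and recast in terms of potentials~\cite{jmm}. For private goods, there are characterizations for two agents~\cite{ckk,ckv,ds}, and for more agents under extra axioms on the rule, such as independence, non-bossiness or strong monotonicity~\cite{kv,lmn,ns}. Lin and Tran~\cite{lt} treat two agents with finite type spaces, which they allow to be modified. Here the number of agents is arbitrary, types may have two coordinates however many outcomes there are, and we assume nothing about the rule beyond truthfulness. Our hypotheses concern the allocation vectors instead.

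For a pair $e=(o,o')$ of distinct outcomes, put
\[
e_j=a_j(o')-a_j(o),\qquad K_e=\{z\in V: e_j^Tz_j=0\ \ \forall j\}.
\]
Note that $K_e+K_{e'}=V$ if $e_j$ and $e'_j$ are linearly independent for all $j$.

\begin{definition}[General Position, Rigidity]
The allocation vectors are \emph{non-collinear} if, for each agent, any three distinct outcomes have affinely independent vectors. They are in \emph{general position} if $e_j$ and $e'_j$ are linearly independent for all $j$ whenever $e$ and $e'$ differ as unordered pairs.

A \emph{flexible polygon} consists of agents $i\ne j$, outcomes $o_1,\dots,o_m$ whose vectors $a_i(o_k)$ are, in cyclic order, the vertices of a planar convex polygon, and a linear map $M:V_i\to V_j$ such that
\[
Me_i=r_e\,e_j\qquad\text{for every side } e=(o_k,o_{k+1}),
\]
with numbers $r_e\ge0$ that are not all equal. The allocation vectors are \emph{rigid} if they are non-collinear and there is no flexible polygon.
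\end{definition}

The vectors in~\eqref{eq:example} are in general position but not rigid. For non-collinear vectors no triangle is flexible, so the vectors in Roberts' setting are rigid.

Up to and including Theorem~\ref{thm:global}, we assume that \emph{the allocation vectors are in general position or rigid}. In both cases they are non-collinear, and they satisfy:
\begin{itemize}
\item[(T)] There are no agents $i\neq j$ and distinct outcomes $o,o',q,q'$ such that $a_i(q)-a_i(o)$ is a positive multiple of $a_i(q')-a_i(o')$, and $a_j(o')-a_j(o)$ is a positive multiple of $a_j(q')-a_j(q)$.
\end{itemize}
This is clear in general position. In the rigid case, a violation would make the trapezoid $o,q,q',o'$ flexible: let $M$ send $a_i(q)-a_i(o)$ to $0$ and $a_i(o')-a_i(o)$ to $a_j(o')-a_j(o)$.

We use the theorem of Saks and Yu~\cite{sy} that, for convex type spaces and finitely many outcomes, $f$ is truthful if and only if
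\begin{equation}\label{eq:wm}
\big(a_j(f(t'))-a_j(f(t))\big)^T(t'_j-t_j)\ge0\quad\text{whenever $t,t'$ differ only in block $j$.}
\end{equation}
Several further ideas have precedents. Lemma~\ref{lem:gs} is a Gibbard--Satterthwaite theorem, proved by following menus as in~\cite{bp}. That a price difference depends on another agent through one linear form, which leads to a functional equation, is used in~\cite{ckv,dn}. Regular subdivisions appear in mechanism design in~\cite{jks}, passing scale factors along faces goes back to Shephard~\cite{shephard}, and the differencing in Lemma~\ref{lem:affine} is standard for ridge functions~\cite{pinkus}.

\subsubsection*{Tangent Rules.}

One agent's prices can jump as the others change their reports. We first find an agent for whom they do not.

Call $b\in V_j$ \emph{generic} if $e_j^Tb\ne0$ for all pairs $e$. The generic vectors form finitely many open convex cones, the \emph{chambers}. A truthful rule $h$ for agent $j$ alone selects a maximizer in the \emph{utility} $u_h(x)=\max_o\,(a_j(o)^Tx-\pi_o)$, for some prices $\pi_o\in\reals\cup\{\infty\}$. The subdifferential $\partial u_h(x)$ is the convex hull of the maximizing vectors, and we identify its vertices with outcomes. For all short generic $b$, the outcome $h(x+b)$ is the vertex of $\partial u_h(x)$ that maximizes $a_j(o)^Tb$. Hence, for truthful $f$, the limit
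\[
(L_j^bf)(t)=\lim_{\varepsilon\downarrow0}f(t_j+\varepsilon b,t_{-j})
\]
exists and depends only on the chamber of $b$. It inherits~\eqref{eq:wm}, so $L_j^bf$ is truthful.

A \emph{tangent rule} of $f$ at $t$ is the function
\[
g(b_1,\dots,b_n)=(L_1^{b_1}\cdots L_n^{b_n}f)(t)
\]
of generic vectors, or the same expression with the operators in another order. The \emph{menu} of agent $j$ at $b_{-j}$ is the set of values of $g(\cdot,b_{-j})$. For truthful $f'$, the inequality $a_j(L_j^bf')^Tb\ge a_j(L_j^{b'}f')^Tb$ holds at every profile, and it survives further limits. So $g$ gives each agent $j$ the outcome in its menu that maximizes $a_j(o)^Tb_j$.

\begin{lemma}\label{lem:gs}
Let $g$ be a tangent rule. If some menu of agent $i$ has at least three outcomes, then $g$ depends only on $b_i$. If $g$ takes at least three values, then some agent has such a menu.
\end{lemma}

\begin{proof}
Let agent $j$ step into an adjacent chamber, across a hyperplane whose normal $v$ points in the direction of the step. If the outcome changes from $o$ to $o'$, then $e_j$ is a positive multiple of $v$, where $e=(o,o')$. Fix $i\neq j$, and let $S$ and $S'$ be the menus of $i$ before and after the step. We claim that if such a change occurs for some $b_i$, then $S\cup S'=\{o,o'\}$.

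Let $N\subseteq V_i$ be the closed polyhedral cone on which $o$ is best in $S$ and $o'$ is best in $S'$. It is full-dimensional. Let $w$ be the outer normal of a facet, and let agent $i$ step across this facet into an adjacent chamber. There it chooses $q\in S$ and $q'\in S'$ with $(q,q')\ne(o,o')$. Both $a_i(q)-a_i(o)$ and $a_i(q')-a_i(o')$ are nonnegative multiples of $w$. If $q\ne q'$, then $a_j(q')-a_j(q)$ is a positive multiple of $v$. The four outcomes are then distinct by non-collinearity, contrary to~(T). So $q=q'$, and $w$ is parallel to $e_i$. As this holds for every facet, $N\supseteq e_i^\perp$. Hence $a_i(S\cup S')$ lies on the line through $a_i(o)$ and $a_i(o')$, which proves the claim.

In particular, a menu with three or more outcomes never changes. This is the first statement.

Now suppose that $g$ takes at least three values and all menus have at most two outcomes. Changing one report at a time shows that the two-element menus form a connected graph on the range of $g$. So there are menus $e=\{o,o'\}$ and $e'=\{o',o''\}$ with $o\ne o''$. By the claim, the menu $e$ persists as long as no other agent $j$ crosses $e_j^\perp$. Thus $g=o$ on a product of open halfspaces bounded by the $e_j^\perp$. Likewise, $g=o''$ on a product of open halfspaces bounded by the $(e'_j)^\perp$. By non-collinearity these products intersect, a contradiction. \qed
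\end{proof}

\begin{lemma}\label{lem:two}
If a tangent rule of $f$ at $t$ takes its values in a set $S$ with $|S|\le2$, then so does $f$ near $t$.
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Say the leftmost operator is that of agent $1$. For each $q\notin S$, non-collinearity gives a generic $b^q\in V_1$ with $a_1(q)^Tb^q>a_1(o)^Tb^q$ for all $o\in S$. Put $x^q=t_1+\varepsilon b^q$. There are finitely many chambers, so for small $\varepsilon$ the corresponding tangent rule of $f(x^q,\cdot)$ at $t_{-1}$ takes its values in $S$. By induction, $f(x^q,y)\in S$ for $y$ near $t_{-1}$. For $x$ near $t_1$, the value $f(x,y)=q$ would now violate~\eqref{eq:wm} between $x$ and $x^q$. \qed
\end{proof}

A profile is a \emph{junction} if $f$ takes at least three values in each of its neighborhoods. For a fixed agent $i$, we write profiles as $(x,y)$ with $x=t_i$ and $y=t_{-i}$. The \emph{limit slices} at $y$ are the finitely many rules $h=(\prod_{j\ne i}L_j^{b_j}f)(\cdot,y)$, with the operators in their natural order. Agent $i$ is \emph{active} at $(x,y)$ if $\dim\partial u_h(x)\ge2$ for some limit slice $h$ at $y$. The vertices of $\partial u_h(x)$ form the menu of $i$ in the tangent rule $g^i$ in which $L_i$ is moved to the far left. So $i$ is active exactly if it has a menu with at least three outcomes in $g^i$.

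\begin{lemma}\label{lem:active}
At every junction, some agent is active. If $i$ is active at $(x,y)$, then for all short generic $b$ the rule $f(x+b,\cdot)$ is constant near $y$, and its value is $h(x+b)$ for every limit slice $h$ at $y$.
\end{lemma}

\begin{proof}
Let $g$ be the tangent rule in natural order at a junction $t$. By Lemmas~\ref{lem:gs} and~\ref{lem:two}, some agent $i$ has a menu $S$ with $|S|\ge3$ at some $b_{-i}$. Let $h$ be the limit slice for $b_{-i}$. Apply~\eqref{eq:wm} to $L_{i+1}^{b_{i+1}}\cdots L_n^{b_n}f$ and the reports $x\in T_i$ and $t_i+\varepsilon b_i$. Let $\varepsilon\downarrow0$, and then take the limits for the agents $i-1,\dots,1$. This gives
\[
\big(a_i(h(x))-a_i(o)\big)^T(x-t_i)\ge0\qquad\forall x\in T_i,\ \forall o\in S.
\]
Taking $x=t_i+b$ with $b$ short and generic yields $a_i(S)\subseteq\partial u_h(t_i)$. So $i$ is active.

If $i$ is active at $(x,y)$, then $g^i$ depends only on $b_i$ by Lemma~\ref{lem:gs}. So all limit slices agree at $x+b$. Their values there are those of a tangent rule of $f(x+b,\cdot)$ at $y$, and Lemma~\ref{lem:two} applies with $|S|=1$. \qed
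\end{proof}

\subsubsection*{Prices near a Junction.}

Let $i$ be active at $(x^0,y^0)$, and translate so that $x^0=0$. By Lemma~\ref{lem:active}, the polytope $Q=\partial u_h(0)$ is the same for all limit slices $h$ at $y^0$. It has dimension at least two. Put $S=\{o:a_i(o)\in Q\}$. For prices $\gamma_o(y)$, consider
\begin{equation}\label{eq:G}
G(x,y)=\max_{o\in S}\,\big(a_i(o)^Tx-\gamma_o(y)\big).
\end{equation}
The sets $\partial_xG(x,y)$ with $x\in V_i$ are the faces of a regular subdivision $\Delta(y)$ of $Q$. It is determined by the signs of finitely many linear forms in the prices~\cite{drs}.

\begin{lemma}\label{lem:cont}
There are open balls $B\ni0$ and $W\ni y^0$ and continuous functions $\gamma_o:W\to\reals$ such that $f$ selects a maximizer in~\eqref{eq:G} on $B\times W$, and every face of $\Delta(y)$, $y\in W$, equals $\partial_xG(x,y)$ for some $x\in B$.
\end{lemma}

\begin{proof}
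Normalize all utilities to vanish at $0$, and let $\sigma$ be the support function of $Q$. Choose a ball $B$ centered at $0$ such that, on $2B$, Lemma~\ref{lem:active} applies and the limit slices at $y^0$ have utility $\sigma$.

Let $h$ be $f(\cdot,y)$ or a limit slice at $y$, and let $y\to y^0$. The functions $u_h$ are convex and uniformly Lipschitz, and at each generic point of $2B$ they eventually have the gradient of $\sigma$ as a subgradient. Hence $\delta=\sup_{2B}|u_h-\sigma|\to0$. If $h(x)=o$ with $x\in B$, then
\[
a_i(o)^Tz\le u_h(x+z)-u_h(x)\le\sigma(z)+2\delta\qquad\forall z\in B.
\]
So $o\in S$ once $y$ is close to $y^0$. For $o\in S$, put $\gamma^h_o=\sup_{x\in B}(a_i(o)^Tx-u_h(x))$, and let $G_h$ be the maximum in~\eqref{eq:G} for these prices. Then $|\gamma^h_o|\le\delta$. On $B$ we have $G_h=u_h$, and $h$ selects a maximizer.

The points $x$ at which $\partial G_h(x)$ contains a given face form a polyhedron, described by one of finitely many matrices and a right-hand side of size $O(\delta)$. By Cramer's rule it has a point of norm $O(\delta)$. So, for all $y$ in a small ball $W$, its relative interior meets $B$, and there $\partial G_h(x)$ equals the face. We set $\gamma(y)=\gamma^h$ for $h=f(\cdot,y)$.

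It remains to prove continuity. Let $y^k\to y\in W$, and pass to a subsequence along which the prices converge, so that $G(\cdot,y^k)\to G'$ uniformly. Let $h$ be a limit slice at $y$, and let $F=\partial G_h(x)$ with $x\in B$ be a maximal face. Then $i$ is active at $(x,y)$. By Lemma~\ref{lem:active}, the piecewise affine functions $G'$ and $G_h$ share a subgradient on a dense set of points near $x$, so they differ by a constant near $x$. Their convex conjugates therefore differ by a constant on $F$. The maximal faces cover the connected set $Q$, and $G'(0)=G_h(0)$, so $G'=G_h$. The constant sequence $y^k=y$ shows that $G(\cdot,y)=G_h$ as well. Thus $G(\cdot,y)$, and with it $\gamma(y)$, is continuous in $y$. \qed
\end{proof}

For an edge $e=(o,o')$ of $\Delta(y)$, let $p_e=\gamma_o-\gamma_{o'}$. We record three facts. First, by non-collinearity, every edge of $Q$ is an edge of every $\Delta(y)$. Second, since $\dim Q\ge2$, any two edges of $\Delta(y)$ are linked by a chain in which consecutive edges lie in a common $2$-face. Third, each edge of the face $\partial_xG(x,y)$ satisfies $p_e(y)=-e_i^Tx$. So, for sums over the edges of one face of $\Delta(y)$,
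\begin{equation}\label{eq:flat}
\sum\nolimits_ec_e\,e_i=0\quad\Longrightarrow\quad\sum\nolimits_ec_e\,p_e(y)=0.
\end{equation}

\begin{lemma}\label{lem:affine}
Let $y\in W$. Each edge $e$ of $\Delta(y)$ remains an edge near $y$, and $p_e$ is affine near $y$. For $j\ne i$, block $j$ of its gradient is $r_e^j(y)\,e_j$ with $r_e^j(y)\ge0$. There is a finite set $\Lambda\subset(0,\infty)$, depending only on the allocation vectors, such that $r_e^j(y)\in\Lambda\cdot r_{e'}^j(y)$ for any two edges of $\Delta(y)$. In the rigid case, $r_e^j(y)$ depends only on $j$.
\end{lemma}

\begin{proof}
Take $x\in B$ such that $\partial_xG(x,y)$ is the edge $e=(o,o')$. By non-collinearity and continuity, only $o$ and $o'$ can be maximizers at profiles $(x',y')$ near $(x,y)$. So $e$ remains an edge, and $f(x',y')$ is $o'$ or $o$ according to whether $e_i^Tx'+p_e(y')$ is positive or negative. If $p_e$ decreased when an agent $j\ne i$ moves by a short $z_j$ with $e_j^Tz_j>0$, the outcome would change from $o'$ to $o$ for a suitable $x'$, contrary to~\eqref{eq:wm}. By continuity, $p_e$ does not decrease when $e_j^Tz_j\ge0$ either. In particular, $p_e$, viewed as a function of the profile, is locally invariant under $K_e$.

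\emph{General position.} Let $e=e^1,\dots,e^m$ be the cyclically oriented sides of a $2$-face of $\Delta(y)$. The sum $\sum_kp_{e^k}$ vanishes identically. Apply to it the difference operators with short steps $z^k\in K_{e^k}$, $k=2,\dots,m$. Near $y$, they annihilate all terms other than $p_e$, and hence also $p_e$. Since $K_e+K_{e^k}=V$, they annihilate $p_e$ for arbitrary short steps. A continuous function with this property is a polynomial of degree at most $m-2$, as one sees by mollifying.

Every nonempty open subset of $W$ contains another on which $\Delta$ is constant, since $\Delta$ is determined by the signs of finitely many continuous functions. Take such a set close to $y$, and there take three sides $e,e',e''$ of a $2$-face. They satisfy $ce_i+c'e'_i+c''e''_i=0$ with nonzero coefficients, so $cp_e+c'p_{e'}+c''p_{e''}=0$ on this set by~\eqref{eq:flat}. The same differencing shows that $p_e$ is affine on an open subset. Being a polynomial, it is affine near $y$, and its gradient has the stated form.

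Differentiating the last identity gives $cr_e^je_j+c'r_{e'}^je'_j+c''r_{e''}^je''_j=0$. Project along $e''_j$ and take norms. This yields $r_e^j=\kappa\,r_{e'}^j$, where $\kappa>0$ depends only on $i,j,e,e',e''$. Chains of $2$-faces now give the set $\Lambda$ wherever $\Delta$ is locally constant. The claim extends to all $y$, as edges persist and their gradients are locally constant.

\emph{Rigid case.} Fix $j\ne i$. On the open set $W_e$ where $e$ is an edge, the first paragraph shows that the distributional gradient of $p_e$ in block $j$ is $e_j\mu_e$. Here $\mu_e$ is a nonnegative Radon measure that is locally invariant under $K_e$. In particular, $p_e$ has locally bounded variation.

For a function $v$ of locally bounded variation and a Borel set $Z$, the coarea formula~\cite[Theorem~3.40]{afp} states that $|Dv|(Z)=\int|D\mathbf 1_{\{v>s\}}|(Z)\,ds$. If $v$ is continuous, then $D\mathbf 1_{\{v>s\}}$ is supported on $\{v=s\}$. So $|Dv|(Z)=0$ whenever $v$ is continuous and vanishes on $Z$.

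Let $Z$ be the set on which $\Delta(y)$ equals a given subdivision, and consider the sides of one of its $2$-faces. By~\eqref{eq:flat}, each relation $\sum c_ee_i=0$ gives $\sum c_ee_j\mu_e=0$ on $Z$. Let $r_e$ be the density of $\mu_e$ with respect to $\mu=\sum\mu_e$. For $\mu$-almost all $y\in Z$, the assignment $e_i\mapsto r_e(y)e_j$ respects all linear relations, so it extends to a linear map. As the face is not flexible, the $r_e(y)$ are equal. Using chains of $2$-faces, we find that the measures of all edges of the subdivision agree on $Z$.

Fix an edge $e^*$ of $Q$. We have shown that $\mu_e=\mu_{e^*}$ on $W_e$ for every $e$. If $e$ is an edge of $Q$ adjacent to $e^*$, then $W_e=W$ and $K_e+K_{e^*}=V$. So $\mu_{e^*}$ is locally invariant under all translations, and is a constant multiple of Lebesgue measure. This proves the lemma with $\Lambda=\{1\}$. \qed
\end{proof}

\subsubsection*{The Characterization.}

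We can now describe a truthful rule near its junctions. Near any other profile, it takes at most two values.

\begin{theorem}\label{thm:local}
Let the type spaces be open and convex, and let $t$ be a junction of a truthful rule $f$. If the allocation vectors are in general position or rigid, then $f$ is a diagram rule on a neighborhood of $t$. If they are rigid, it is an affine maximizer there.
\end{theorem}

\begin{proof}
Let $i$ be active at $t$, fix a vertex $o_0$ of $Q$, and put $H(x,y)=G(x,y)+\gamma_{o_0}(y)$. For a vertex $o$ of $\Delta(y)$, the function $\gamma_{o_0}-\gamma_o$ is the sum of the $p_e$ along a path from $o_0$ to $o$, so it is affine near $y$. Hence, at each point, the continuous function $H$ is locally supported from below by an affine function. It is therefore convex on $B\times W$.

The gradients of these affine functions have blocks $a_i(o)$ and $\sum_er_e^j(y)e_j$, with the sum over the path. For an edge $e^*$ of $Q$, the number $r_{e^*}^j$ is constant on $W$. By Lemma~\ref{lem:affine}, only finitely many gradients occur. So $H$ is a maximum of finitely many affine functions and defines a power diagram of $B\times W$. At each point $(x,y)$, one of three cases holds.
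\begin{enumerate}
\item $\partial_xG$ is a vertex $o$. Then $H$ is affine and $f=o$ nearby.
\item $\partial_xG$ is an edge $e$. Then exactly two cells meet, with the two outcomes of $e$, and the gradient of $H$ jumps by the vector with blocks $e_i$ and $r_e^j(y)e_j$.
\item $\dim\partial_xG\ge2$. Then cells with at least three different outcomes meet.
\end{enumerate}
So cells with a common wall have different values, and the interiors of the cells are the components of the set on which $f$ is locally constant.

Let $I$ consist of $i$ and the agents $j$ with $r_{e^*}^j>0$. By Lemma~\ref{lem:affine}, block $j$ of every wall normal is a positive multiple of $e_j$ if $j\in I$. If $j\notin I$, then $H$ does not depend on $t_j$, so $j$ is ignored. Let $j\in I$. For generic $b$ and small $\varepsilon>0$, the profile $(t_j+\varepsilon b,t_{-j})$ lies on no wall, so $g^j$ depends only on $b_j$. It takes at least three values by Lemma~\ref{lem:two}, so $j$ is active at $t$. Repeating the construction for $j$ gives the same cells near $t$, with the representation that Definition~\ref{def:rule} requires for $j$.

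In the rigid case, the sites have blocks $a_i(o)$ and $r^j(a_j(o)-a_j(o_0))$. This is an affine maximizer with $\lambda_i=1$ and $\lambda_j=r^j$. \qed
\end{proof}

On bounded type spaces the conclusion can fail globally, even for Roberts' allocation vectors~\cite[Example~1]{ms}. On all of $V$, the local pieces fit together.

\begin{theorem}\label{thm:global}
Let $T=V$, and let $f$ be a truthful rule that takes at least three values. If the allocation vectors are in general position or rigid, then $f$ is a diagram rule. If they are rigid, it is an affine maximizer. Conversely, every diagram rule is truthful if ties go to the cell of smallest index.
\end{theorem}

\begin{proof}
For the converse, an ignored agent has no effect on the outcome. For any other agent, the cell is chosen by maximizing $a_j(o_l)^Tt_j$ plus a term that does not depend on $t_j$, which gives~\eqref{eq:wm}.

Now let $f$ be truthful, and let $\Sigma\neq\emptyset$ be the closed set of profiles near which it is not constant.

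\emph{Every wall leads to a junction.} Let $t\in\Sigma$ not be a junction. On a product of balls around $t$, the rule takes two values $o,o'$. Put $e=(o,o')$. By~\eqref{eq:wm}, applied to one agent at a time, $o'$ persists there when all $e_j^Tt_j$ increase strictly, and $o$ persists when they all decrease strictly. So the interiors of $f^{-1}(o)$ and $f^{-1}(o')$ are locally invariant under $K_e$. Along any segment from $t$ in $t+K_e$ that contains no junction, $f$ thus takes exactly the values $o,o'$ nearby, and these interiors look the same near all its points, up to translation.

Suppose that $t+K_e$ contains no junction. Then it lies in the set $X$ of profiles near which $f$ takes no values other than $o,o'$. We claim that $(t_j+e_j^\perp)\times\{y\}\subseteq X$ implies $V_j\times\{y\}\subseteq X$. Indeed, given $x\in V_j$ and $q\notin\{o,o'\}$, non-collinearity provides a distant point $x^q\in t_j+e_j^\perp$ such that $a_j(\cdot)^T(x^q-x)$ is larger at $q$ than at $o$ and $o'$. Then~\eqref{eq:wm} excludes the value $q$ near $(x,y)$. Applying the claim for $j=1,\dots,n$ gives $X=V$, a contradiction.

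So we may walk from $t$ to a nearest junction in $t+K_e$. Shortly before it, we are in case~2 of the preceding proof, and this picture translates back to $t$. Hence $f$ is a diagram rule near every point of $\Sigma$, and every component of $\Sigma$ contains a junction. All wall normals have blocks $\rho_je_j$ with $\rho\ge0$. The support $I$ of $\rho$ is constant on each component of $\Sigma$. In the rigid case, so is $\rho$ up to scale.

\emph{Gluing.} Let $\Sigma_0$ be a component of $\Sigma$, and let $i\in I$. Near each point of $\Sigma_0$, take the convex piecewise affine function given by the representation for agent $i$. Near all other points, take the zero function. Across a wall in $\Sigma_0$, the gradient jumps by the unique normal whose block $i$ is $e_i$. So these local functions differ by affine functions on overlaps. As $V$ is simply connected, there is a function $H_0$ on $V$ that agrees with each of them up to an affine function. It is convex, and it fails to be locally affine exactly on $\Sigma_0$.

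Suppose that $\Sigma_1$ is another component, with function $H_1$. It lies in one convex cell of $H_0$, and hence in a halfspace. So $H_1$ is affine on an open halfspace. By convexity it is, up to an affine function, a function of a single linear form. This is impossible at a junction. Thus $\Sigma=\Sigma_0$.

For each $i\in I$ we now have a convex function $H^i$, and all of them have the same cells. Comparing jumps across walls, we may subtract a linear function so that $\nabla H^i$ has block $a_i(f)$ for agent $i$ and block $0$ for each $j\notin I$. In the rigid case we may even arrange that all blocks equal $\rho_ja_j(f)/\rho_i$. Then $f$ is an affine maximizer and the proof is complete.

\emph{Finitely many cells.} In general position, fix $i\in I$, and let $Q$ now be the convex hull of the vectors $a_i(o)$ of the outcomes of all cells. For every $y$, the subdifferentials of $H^i(\cdot,y)$ subdivide $Q$. As in cases 1--3, vertices belong to cells, edges to walls, and $2$-faces to junctions at which $i$ is active. A vertex $o_0$ and an edge $e^*$ of $Q$ occur for every $y$. The gradient of $H^i$ at $o_0$ and its jump at $e^*$ are locally constant in $y$, hence constant. Lemma~\ref{lem:affine}, applied along chains of $2$-faces, leaves finitely many possible jumps for the other edges. Summing along paths from $o_0$ leaves finitely many gradients, and so finitely many cells. \qed
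\end{proof}

Rigidity is also necessary for Roberts' conclusion. We call an agent \emph{redundant} if its allocation vector is the same for all outcomes, and an outcome \emph{redundant} if another outcome has the same allocation vector for every agent.

\begin{theorem}\label{thm:roberts}
Let $T=V$ and $n\ge2$, and let no agent or outcome be redundant. Then all truthful rules that take at least three values are affine maximizers if and only if the allocation vectors are rigid.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:global}.

Suppose first that some triple of outcomes is affinely dependent for agent $j$. We may assume that $a_j$ is not constant on it, since otherwise we can exchange one outcome. We may also assume that some other $a_i$ is not constant on it. Otherwise $a_j$ is injective on the triple, and we exchange one outcome to make some $a_i$ non-constant and swap the roles of $i$ and $j$.

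On the triple, write $a_j(o)=a+\alpha_ov$ and $c_o=(a_l(o))_{l\ne j}$. The three points $(\alpha_o,c_o)$ are distinct. Let $f(t)$ be an outcome whose point is nearest to $((v^Tt_j)^3,t_{-j})$. This rule satisfies~\eqref{eq:wm} and takes three values. At most one pair of the points agrees in $\alpha$, and at most one in $c$, so some pair differs in both. If the points are collinear, then all pairs do; if not, then all three Voronoi cells are pairwise adjacent. Either way, two outcomes are separated by a curved hypersurface, so $f$ is not an affine maximizer.

Now let the vectors be non-collinear, and take a flexible polygon. Let $b,b'$ be a basis of the linear plane parallel to it. Let $f(t)$ be the vertex $o_k$ that maximizes
\[
a_i(o_k)^T(t_i+M^Tt_j+\varepsilon b+\varepsilon^2b')
\]
for all small $\varepsilon>0$. Only agent $j$ needs checking. Let it move by $z$. For small $\varepsilon$, the corresponding segment, projected to the plane, misses the apex of the normal fan of the polygon, and its endpoints lie on none of the lines spanned by the rays. So the maximizer changes only along sides $e$ with $0<e_i^TM^Tz=r_ee_j^Tz$. Summing the inequalities $e_j^Tz>0$ gives~\eqref{eq:wm}. The wall normals have blocks $e_i$ and $r_ee_j$, whereas those of an affine maximizer have blocks $\lambda_ie_i$ and $\lambda_je_j$. As the $r_e$ are not all equal, $f$ is not an affine maximizer. \qed
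\end{proof}

\begin{corollary}\label{cor:generic}
If $d_j\ge2$ for all $j$, then Lebesgue-almost all choices of allocation vectors are rigid.
\end{corollary}

\begin{proof}
Almost all choices are in general position, which we assume. A flexible polygon then has $m\ge4$ sides. Any three sides satisfy $\sum c_er_ee_j=0$ with all $c_e\neq0$, so all $r_e$ are positive. Given $a_i$, the directions of $e_j$ for the sides $(o_1,o_2)$, $(o_2,o_3)$, $(o_3,o_4)$ therefore determine $M$ on the plane of the polygon up to scale. They thus determine the direction of $e_j$ for $(o_m,o_1)$. Sliding $a_j(o_1)$ along a line through $a_j(o_2)$ keeps the first three directions and changes the fourth. So at most one point on each such line qualifies, and each of the finitely many candidate polygons is flexible only on a null set. \qed
\end{proof}

\section{Applications to Information Elicitation}\label{sec:applications}

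We give two settings in which the agents naturally have different allocation vectors, and then return to the detection problem.

\subsubsection*{Multi-Item Auctions.}

Let $n$ additive bidders compete for $d\ge2$ items. An outcome is a lottery over assignments, and $a_j(o)\in[0,1]^d$ lists the probabilities with which bidder $j$ receives the items. Truthfulness in our sense is truthfulness in expectation. The feasible outcomes form a full-dimensional polytope in $\reals^{nd}$.

By Corollary~\ref{cor:generic}, almost every list of $k\ge3$ points of this polytope is rigid. Fix such a list. If values may be arbitrary reals, then every truthful auction that selects from the list and uses at least three of its lotteries is an affine maximizer. If values are positive or bounded, the same holds near every junction. Neither statement limits the number of bidders or needs an independence axiom. The list~\eqref{eq:example} shows that some exceptions must be made.

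\subsubsection*{Decisions Based on Several Experts.}

Suppose that expert $j$ has a full-support belief about a random variable with at least three and finitely many possible values. The expert also has a known payoff that depends on this variable and on a decision $o\in\O$. The expected payoff is affine in the belief, and its constant term can be absorbed into the payment. So $T_j$ is an open simplex of dimension at least two.

Consider a decision rule that elicits all beliefs with payments depending only on the reports. For almost all payoffs, Theorem~\ref{thm:local} shows that near every junction it maximizes a weighted sum of the experts' expected payoffs, plus a constant for each decision.

\subsubsection*{Skeleton Detection.}

Suppose that a polyhedral cell complex of $V$ with at least three cells is proposed as a skeleton. Each cell is to receive its own outcome, with allocation vectors in general position that are still to be chosen. By Theorem~\ref{thm:global}, this is possible only if the complex is a power diagram. The single-agent linear program of~\cite{bf} is therefore a necessary test for any number of agents. Moreover, the admissible vectors for an agent $j$ who is not ignored are exactly those $j$-th blocks of its solutions that are in general position. They can be chosen for each agent independently.

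The running time in~\cite{bf} is weakly polynomial. We show that a strongly polynomial algorithm, even for the plane, would give one for linear programming, a question at the heart of Smale's ninth problem~\cite{smale}.

\begin{theorem}\label{thm:lp}
From a rational $m\times k$ matrix $A$ one can construct, in strongly polynomial time, a polyhedral cell complex of $\reals^2$ with $(m+1)(k+3)$ cells that is a power diagram if and only if $A\mu=0$ for some $\mu>0$. Hence planar power diagram detection is strongly polynomial if and only if deciding the feasibility of linear inequalities is.
\end{theorem}

\begin{proof}
A planar complex is a power diagram exactly if one can assign to each edge a positive multiple of its normal, the difference of the adjacent sites, such that these vectors sum to zero around each vertex~\cite{abcw}.

Write the triangle with vertices $(1,1)$, $(-1,0)$, $(1,-1)$ as $\{z:w_c^Tz\le1,\ c=1,2,3\}$, where $w_1=(1,0)$. Draw the three rays from the origin through its vertices. For $i=1,\dots,m$, draw its boundary scaled by $i$, which we call \emph{ring} $i$. For $l=1,\dots,k$, draw \emph{spoke} $l$. This is the graph of a continuous piecewise linear function on $[0,\infty)$ that leaves the origin with slope $l/(k+1)$ and changes its slope by $\varepsilon A_{il}$ at abscissa $i$. With $1/\varepsilon=2(k+1)(1+\sum_{i,l}|A_{il}|)$, the slopes stay in $(0,1)$ and remain strictly increasing in $l$. We obtain a complex with $(m+1)(k+3)$ convex cells.

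Write the edge vectors as $\mu(-\sigma,1)$ on a spoke segment of slope $\sigma$, as $\tau w_c$ on a ring, and as $\nu(w_{c+1}-w_c)$ on a ray. Where spoke $l$ crosses ring $i$, the vertex condition says that $\mu$ is the same on both spoke segments and that $\tau$ drops by $\varepsilon A_{il}\mu$ as we go up. So each spoke has a single value $\mu_l$. At a corner of a ring, the condition says that $\tau$ is the same on both sides and that $\nu$ grows by $\tau$ as we go outward. Going once around ring $i$ gives $(A\mu)_i=0$.

Conversely, let $\mu>0$ satisfy $A\mu=0$. The values $\tau$ on each ring are consistent, and they are determined up to an additive constant, which we take large. The vectors $w_{c+1}-w_c$ span the plane and sum to zero, so positive values of $\nu$ balance the origin. They stay positive further out.

A detection algorithm thus decides whether a subspace contains a positive vector, and so whether a system $Bz>0$ is solvable. If it is not, delete rows one at a time to find a minimal unsolvable subsystem. By Gordan's theorem, a combination of its rows with all coefficients positive is zero, so these rows vanish on the cone $Bz\ge0$. Impose them as equations and repeat with the remaining rows, each time computing the subspace from the original data by Gaussian elimination. This finds all rows that vanish on the cone. A system $Cx\ge c$ is feasible exactly if $x_0$ does not vanish on the cone $Cx\ge x_0c$, $x_0\ge0$. The reverse reduction is the linear program of~\cite{bf}. \qed
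\end{proof}

\section{Conclusion}\label{sec:conclusion}

For allocation vectors in general position and types that range over entire vector spaces, a truthful rule with at least three values is, up to ties, one power diagram with one representation per agent. Roberts' conclusion says that a single representation serves all agents. For two or more agents and no redundancy, it holds for all such rules exactly when the allocation vectors are rigid. On open convex type spaces, the same descriptions are valid near every junction.

Three limitations remain. We do not classify the truthful rules for vectors that are neither rigid nor in general position. This case includes deterministic auctions with three or more bidders, where different outcomes give a bidder the same bundle. On restricted type spaces, we do not describe how the local pieces can be joined by curved walls. Finally, our proofs rely on a finite set of outcomes, and they do not cover mechanisms that use a continuum of lotteries.

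\end{document}
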